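# Local Weak MVI Condition: Extragradient Methods That Explore until Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods find stationary points of nonconvex-nonconcave min-max problems when the weak Minty parameter $\rho$ and the Lipschitz constant $L$ satisfy $\rho L>-1$. This is commonly regarded as the limit of the weak Minty approach. We show that the restriction is local. If the product of the *pointwise* parameters stays uniformly above $-1$, then $\widetilde O(\varepsilon^{-2})$ evaluations suffice in any dimension, even when the global product is $-\infty$. For smooth min-max problems the same rate holds under a weaker assumption: up to a margin $\delta$, a Minty-type inequality is needed only where the Jacobian has a negative real eigenvalue. For general Lipschitz operators, the deterministic complexity under this assumption is $\varepsilon^{-\Theta(1/\delta)}$. Our method lengthens its exploration until a local solver fails, and the failure certifies a separating hyperplane. As an application, we obtain a global guarantee on the Forsaken example.

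## 1 Introduction

The weak Minty variational inequality (weak MVI) of Diakonikolas et al. (2021) is a standard assumption in nonconvex-nonconcave min-max optimization. It asks that the saddle gradient operator $F$ have a zero $z^*$ with $\langle Fz,z-z^*\rangle\ge\rho\|Fz\|^2$ for all $z$. The admissible range has grown from $\rho L>-1/8$ to $\rho L>-1/2$ (Pethick et al., 2022), then to $\rho L>-(1-1/e)$ through multi-step exploration (Fan et al., 2024), and finally to $\rho L>-1$ (Alacaoglu et al., 2024; Pethick et al., 2025).

These results multiply the worst value of $\rho$ by the worst value of $L$, although the two may occur far apart. Fan et al. (2024, Appendix D.3) noticed how misleading this can be. On the Forsaken example of Hsieh et al. (2021) they compute $\rho L\approx-18.9$, yet their adaptive exploration converges in experiments. They plot the *local* product and suggest that progress is made where it exceeds $-1$. Even the local product falls to about $-3.04$ on this example.

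This raises two questions. Does a bound on the local product imply global convergence? What makes a problem solvable when that bound fails too?

**Our contributions.** We count evaluations of $F$ needed to find a point with $\|Fz\|\le\varepsilon$. No upper bound depends on the dimension.

1. A local product bounded away from $-1$ gives complexity $\widetilde O(\varepsilon^{-2})$ (Theorem 4.1). No global lower bound on $\rho$ is needed.
2. We introduce a weaker condition, the *spectral weak MVI*, which concerns only the negative real axis. Under it, min-max problems with Lipschitz Hessian are solved in $O(\varepsilon^{-2})$ gradient evaluations (Theorem 4.2). The Forsaken example satisfies this condition (Theorem 6.1).
3. For general Lipschitz operators satisfying this condition with margin $\delta$, we prove upper and lower bounds of the form $\varepsilon^{-\Theta(1/\delta)}$ (Theorems 4.3 and 5.1).

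**Related work.** In the range $\rho L>-1$, Alacaoglu et al. (2024) obtain $\widetilde O(\varepsilon^{-2})$ with inexact resolvents, and Pethick et al. (2025) remove the logarithm. Bi (2026) shows that optimistic gradient covers the same range. Stepsizes that adapt to local curvature appear in Pethick et al. (2022), Böhm (2022) and Choudhury & Loizou (2025), but the guarantees there compare a constant $\rho$ with a lower bound on the stepsizes. Evens et al. (2023) study proximal methods with exact resolvents. Dong et al. (2026) obtain $O(\varepsilon^{-2})$ under a different, non-Minty regularity condition near max-player stationary points.

We use several known tools. The update is the hyperplane step of Solodov & Svaiter (1999), in the framework of Fan et al. (2024, Section 3). The exploration is a continuation method (Allgower & Georg, 1990). Treating the failure of a solver as a certificate is inspired by Carmon et al. (2017). Lemma A.2 uses the penalization of Ekeland (1974) and is related to the injectivity theorems of John (1968). One of our subroutines is Hamiltonian gradient descent (Abernethy et al., 2021); see Shugart & Altschuler (2025) for a related use of finite differences. The lower bound uses a resisting oracle in the style of Nemirovsky (1992).

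## 2 Preliminaries

We seek a zero of $F:\mathbb R^d\to\mathbb R^d$. For the problem $\min_x\max_y f(x,y)$, the operator is $F=S\nabla f$ with $S=\operatorname{diag}(I,-I)$.

**Assumption 1.** *$F$ is $L$-Lipschitz and has a zero $z^*$ with $\|z^0-z^*\|\le D$.*

### 2.1 Preliminary definitions

The *local weak Minty parameter* is
$$\rho(z):=\frac{\langle Fz,z-z^*\rangle}{\|Fz\|^2},$$
with $\rho(z):=0$ if $Fz=0$. Write $T_\gamma:=\mathrm{id}+\gamma F$. Taking limits over distinct points $a,b\to z$, define
$$\ell(z):=\limsup\frac{\max\{0,-\langle Fa-Fb,a-b\rangle\}}{\|a-b\|^2},\qquad m(z,\gamma):=\liminf\frac{\|T_\gamma a-T_\gamma b\|}{\|a-b\|}.$$
The number $\ell(z)$ is at most the local Lipschitz constant $L(z)$. If $F$ is $C^1$ with Jacobian $JF$, then $L(z)=\|JF(z)\|$ and $m(z,\gamma)=\sigma_{\min}(I+\gamma JF(z))$.

Fix a margin $\delta\in(0,1]$.

**Assumption 2** (Local weak MVI). *For all $z$, $\ \rho(z)\ell(z)\ge-(1-\delta)$.*

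**Assumption 3** (Spectral weak MVI). *$m(z,\gamma)\ge\delta$ whenever $0<\gamma\le-\rho(z)$.*

Since $m(z,\gamma)\ge1-\gamma\ell(z)$,
$$\rho L\ge-(1-\delta)\ \Longrightarrow\ \inf_z\rho(z)L(z)\ge-(1-\delta)\ \Longrightarrow\ \text{Assumption 2}\ \Longrightarrow\ \text{Assumption 3}.$$
For $C^1$ operators, Assumption 3 is the uniform version of the following statement:

> If $-\mu<0$ is an eigenvalue of $JF(z)$, then $\rho(z)>-1/\mu$.

Throughout, $0<\varepsilon\le LD$ and
$$\Lambda:=\frac{LD}{\delta\varepsilon}\ge1,\qquad h:=\frac{D}{1260\Lambda^2}.$$
In theorems and proofs, $O(\cdot)$ hides only absolute constants.

### 2.2 Preliminary algorithms

Suppose that an exploration point $\bar z^k$ and a stepsize $\alpha_k>0$ satisfy $\langle F\bar z^k,z^k-z^*\rangle\ge\alpha_k\|F\bar z^k\|^2$. Expanding the square shows that $z^{k+1}=z^k-\alpha_kF\bar z^k$ obeys
$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\alpha_k^2\|F\bar z^k\|^2.\tag{2.1}$$
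Existing methods obtain the hypothesis from a global bound on $\rho$. We have no such bound, and $\rho(z)$ cannot be evaluated because $z^*$ is unknown.

## 3 Generalized Framework: Exploration until Failure

Define the residual $r_\gamma(u):=T_\gamma u-z^k$. If $r_\gamma(u)=0$, then
$$\langle Fu,z^k-z^*\rangle=(\gamma+\rho(u))\|Fu\|^2.$$
We follow the solution $u$ as $\gamma$ increases. By Assumption 3, this equation is well conditioned as long as $\gamma\le-\rho(u)$. If it becomes ill conditioned, then $\gamma+\rho(u)>0$, so $u$ is a valid exploration point.

**Definition 3.1** (Corrector). *A corrector receives $\gamma\ge1/(2L)$ and a point $u$. With $R:=\|r_\gamma(u)\|$, it returns a point $v$ with $\|v-u\|\le8R/\delta$ and correctly reports one of two outcomes.*

- ***Success:*** $\|r_\gamma(v)\|\le R/4$.
- ***Failure:*** $\|r_\gamma(v)\|\le2R$, *and some $p$ with $\|p-v\|\le h$ satisfies* $\rho(p)\ge-(1-\delta/3)\gamma$.

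---

**Algorithm 1** Extragradient with exploration until failure

Let $\eta=\delta/100$. For $k=0,1,\dots$:

1. Set $\gamma=1/(2L)$ and $u=z^k$. Repeat $u\leftarrow z^k-\gamma Fu$ a total of $\lceil\log_2(3/\eta)\rceil$ times.
2. Set $\gamma\leftarrow(1+\eta)\gamma$ and replace $u$ by the output of the corrector.
3. If $\|Fu\|\le\varepsilon$, **return** $u$. Otherwise, if the corrector reported success, go to step 2.
4. Set $\bar z^k=u$, $\gamma_k=\gamma$ and $z^{k+1}=z^k-\frac\delta5\gamma_kF\bar z^k$.

---

One danger is that the exploration escapes to infinity without ever failing. Lemma A.3 rules this out by deriving a global inequality from the pointwise assumption.

**Theorem 3.2.** *Under Assumptions 1 and 3, Algorithm 1 with any corrector returns a point with $\|Fu\|\le\varepsilon$ within $101\Lambda^2$ iterations. Every corrector call has $R\le D$ and $\gamma L\le5\Lambda$, and*
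$$\sum_{\text{all calls}}(\gamma L)^2\le5000\,\Lambda^2/\delta.\tag{3.1}$$
*The number of calls, and of evaluations outside the corrector, is $O(\Lambda^2/\delta)$.*

By (3.1), a corrector whose cost is quadratic in $\gamma L$ preserves the $\varepsilon^{-2}$ rate, however long individual explorations become.

## 4 Three Correctors

Write $r=r_\gamma(u)$ and $M=1+\gamma L$. Each corrector repeats a step $u\leftarrow u^+$ while $\|r\|>R/4$ and then reports success, unless a step reports failure first.

### 4.1 Local weak MVI

Let $Q(a,b):=\langle T_\gamma a-T_\gamma b,a-b\rangle/\|a-b\|^2$.

**Corrector I.** Set $u^+=u-\frac{\delta}{2M^2}r$ and accept the step if $Q(u,u^+)\ge\delta/2$. Otherwise bisect $[u,u^+]$, always keeping a half with the smaller value of $Q$, until its length is at most $h$. Return an endpoint and report failure.

**Theorem 4.1.** *Under Assumptions 1 and 2, Algorithm 1 with Corrector I finds a point with $\|Fu\|\le\varepsilon$ using*
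$$O\!\left(\frac{L^2D^2}{\delta^2\varepsilon^2}\Big(\frac1{\delta^3}+\log\frac{LD}{\delta\varepsilon}\Big)\right)$$
*evaluations of $F$.*

We have not optimized the powers of $\delta$. On the smaller class $\rho L\ge-(1-\delta)$, Alacaoglu et al. (2024) have the better factor $\delta^{-3}$, up to logarithms.

### 4.2 Spectral weak MVI for min-max problems

Suppose that $F=S\nabla f$ and that $\nabla^2f$ is $H$-Lipschitz, with $H>0$.

**Corrector II.** Compute
$$g=r+\frac\gamma tS\big(F(u+tSr)-Fu\big),\qquad t=\min\Big\{1,\frac{\delta}{10\gamma H\|r\|}\Big\}.$$
If $\|g\|\le\frac9{20}\delta\|r\|$, return $u$ and report failure. Otherwise set
$$u^+=u-\tau\frac g{\|g\|},\qquad\tau=\frac{3\delta\|r\|}{10(M^2+\gamma H\|r\|)}.$$

**Theorem 4.2.** *Let $F=S\nabla f$ satisfy Assumptions 1 and 3, and let $\nabla^2f$ be $H$-Lipschitz. Algorithm 1 with Corrector II finds a point with $\|\nabla f(u)\|\le\varepsilon$ using*
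$$O\!\left(\Big(1+\frac{HD}L\Big)\frac{L^2D^2}{\delta^5\varepsilon^2}\right)$$
*gradient evaluations.*

### 4.3 Spectral weak MVI for general operators

A general operator gives no access to the transposed Jacobian, and it need not be differentiable. We apply the resolvent identity recursively instead. Let $n$ be the least integer with $\gamma^{-1}(1-\delta/10)^{-n}\ge4L$, and set
$$\mu_j=\gamma^{-1}(1-\delta/10)^{j-n},\qquad A_j=F+\mu_j\,\mathrm{id},\qquad 0\le j\le n.$$
The procedure $P_j(a,y)$ approximately solves $A_jb=y$ starting from $a$:

- $P_0(a,y)=(y-Fa)/\mu_0$.
- $P_{j+1}(a,y)$ performs $a\leftarrow P_j\big(a,\,y+\frac{\delta}{10}\mu_ja\big)$ twice and returns $a$.

Whenever a call $P_j(a,\cdot)$ returns a point $b$, we test whether
$$\|A_jb-A_ja\|\ge\tfrac\delta2\mu_j\|b-a\|.\tag{4.1}$$

**Corrector III.** Set
$$u^+=P_n\Big(u,\ A_nu-\frac{\tau r}{\gamma\|r\|}\Big),\qquad\tau=\min\Big\{\|r\|,\ \frac h{6(4\gamma L)^{10/\delta}}\Big\}.$$
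As soon as any test (4.1) fails, return $u$ and report failure.

**Theorem 4.3.** *Under Assumptions 1 and 3, Algorithm 1 with Corrector III finds a point with $\|Fu\|\le\varepsilon$ using $O\big((20\Lambda)^{21/\delta}\big)$ evaluations of $F$.*

## 5 Lower Bound

The growth of the exponent in Theorem 4.3 is unavoidable.

**Theorem 5.1.** *Let $N\ge1$. In a sufficiently large dimension, every deterministic algorithm making $N$ evaluations admits an affine $F$ satisfying Assumptions 1 and 3 on which its output $z$ obeys*
$$\|Fz\|\ge\frac{\delta LD}{24}\,(N+1)^{-\frac2\pi\arcsin\delta}.$$

Since $\pi/(2\arcsin\delta)\ge1/\delta$, the dimension-free deterministic complexity of the class is
$$(LD/\varepsilon)^{\Theta(1/\delta)}\qquad\text{for }\varepsilon\le(\delta/24)^2LD.$$
When $\delta<1/\sqrt2$, the exponent in the lower bound exceeds $2$. The hard operators are affine, so the min-max structure in Theorem 4.2 cannot be dropped.

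## 6 Examples

**Example 1** (No global parameter). On $\mathbb C\cong\mathbb R^2$, let
$$Fz=e^{i\vartheta}\omega(|z|)z,\qquad\omega(t)=\frac{t^2}{1+t^2},\qquad\cos\vartheta=-\frac16.$$
The only zero is $0$. We have $\rho(z)=-1/(6\omega)$ and $L(z)=\omega+|z|\omega'\le3\omega$. Assumption 2 therefore holds with $\delta=1/2$, while $\inf_z\rho(z)=-\infty$.

Exploration of bounded length fails here. If $\|\bar z-z\|\le C\|F\bar z\|$ for a fixed $C$, and $\bar z\neq0$ is near the origin, then
$$\langle F\bar z,z\rangle\le(\rho(\bar z)+C)\|F\bar z\|^2<0.$$
Every update $z-\alpha F\bar z$ with $\alpha>0$ then moves away from the solution.

**Example 2** (Forsaken; Hsieh et al., 2021). Let
$$f(x,y)=x(y-0.45)+\phi(x)-\phi(y),\qquad\phi(t)=\tfrac14t^2-\tfrac12t^4+\tfrac16t^6.$$
Assumption 2 fails, since $\rho(z)\ell(z)\approx-1.97$ at $(-0.258,0.792)$. The eigenvalues at that point are not real, however.

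**Theorem 6.1.** *Example 2 satisfies Assumption 3 on all of $\mathbb R^2$ for some $\delta>0$. From any initial point, with $L$ and $H$ taken on a sufficiently large box, Algorithm 1 with Corrector II finds an $\varepsilon$-stationary point in at most $C\varepsilon^{-2}$ gradient evaluations, where $C$ does not depend on $\varepsilon$.*

To our knowledge, convergence of extragradient-type methods on this example was previously supported only by experiments (Pethick et al., 2022; Böhm, 2022; Fan et al., 2024).

## 7 Conclusion

The condition $\rho L>-1$ can be replaced by a pointwise condition on the negative real axis, provided that the exploration length is chosen adaptively. The $\varepsilon^{-2}$ rate survives for smooth min-max problems, while general operators require an exponent of order $1/\delta$. Our analysis does not cover constraints or noise, and the best dependence on $\delta$ in Theorems 4.1 and 4.2 remains open.

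## A Technical Lemmas

Throughout this appendix, Assumption 1 holds and $s:=\delta/2$.

**Lemma A.1.** *Under Assumption 3, if $m(p,\gamma)\le s$, then $\rho(p)>-\gamma/(1+s)\ge-(1-\delta/3)\gamma$.*

*Proof.* Let $\gamma_0=\gamma/(1+s)$, so that $T_\gamma=(1+s)T_{\gamma_0}-s\,\mathrm{id}$. If $\gamma_0\le-\rho(p)$, then $m(p,\gamma)\ge(1+s)\delta-s>s$, a contradiction. The second inequality follows from $(1+\delta/2)(1-\delta/3)\ge1$. ∎

**Lemma A.2.** *Suppose that $\|T_\gamma a-T_\gamma b\|<s\|a-b\|$. Then there are $\gamma'\in(0,\gamma]$ and a point $p$ with*
$$m(p,\gamma')\le s,\qquad\|T_{\gamma'}p-T_{\gamma'}b\|<s\|p-b\|,\qquad\|p-b\|\le2(2\gamma L)^{3/\delta}\|a-b\|.$$

*Proof.* Let $p$ minimize the continuous coercive function
$$\Phi(v)=\|T_\gamma v-T_\gamma b\|+s\|v-a\|.$$
From $\Phi(p)\le\Phi(a)<s\|a-b\|$ and the triangle inequality,
$$\|T_\gamma p-T_\gamma b\|<s\|p-b\|,\qquad\|p-b\|<2\|a-b\|.$$
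In particular, $p\ne b$. There are two cases.

*Case 1: $T_\gamma p\ne T_\gamma b$.* We claim that $m(p,\gamma)\le s$. Otherwise, for some $s'>s$, the map $T_\gamma$ multiplies distances by at least $s'$ on an open ball around $p$. It is injective there, so the image of the ball is open by invariance of domain. For small $t>0$, the ball therefore contains a point $v$ with $T_\gamma v=T_\gamma p-t(T_\gamma p-T_\gamma b)$. Then
$$\Phi(v)\le\Phi(p)-t(1-s/s')\|T_\gamma p-T_\gamma b\|<\Phi(p),$$
which contradicts minimality. In this case we stop.

*Case 2: $T_\gamma p=T_\gamma b$.* We have $T_{(1-s/2)\gamma}=(1-s/2)T_\gamma+(s/2)\,\mathrm{id}$. Hence the pair $(p,b)$ satisfies the hypothesis of the lemma with $(1-s/2)\gamma$ in place of $\gamma$. We repeat the construction with this pair.

By Lipschitz continuity, the hypothesis forces $\gamma L>1-s\ge1/2$. Round $j$ can therefore occur only if $(1-s/2)^{j-1}\gamma L>1/2$, which gives $j-1<4\ln(2\gamma L)/\delta$. So the process stops in Case 1. The distance to $b$ grows by a total factor of at most $2^j\le2(2\gamma L)^{3/\delta}$. ∎

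**Lemma A.3.** *Under Assumption 3, for every $u$ and every $\gamma>0$,*
$$\|T_\gamma u-z^*\|\ge\tfrac\delta2\|u-z^*\|.$$

*Proof.* Suppose not. Since $T_\gamma z^*=z^*$, Lemma A.2 applies with $a=u$ and $b=z^*$ and gives $\gamma'$ and $p$. Put $w=p-z^*$ and $e=T_{\gamma'}p-z^*$. Then $\|e\|<s\|w\|$ and $\gamma'Fp=e-w\ne0$. Moreover,
$$\begin{aligned}(1+s)\langle w-e,w\rangle-\|w-e\|^2&=s\|w\|^2+(1-s)\langle e,w\rangle-\|e\|^2\\&\ge(s\|w\|-\|e\|)(\|w\|+\|e\|)>0.\end{aligned}$$
This says that $\rho(p)<-\gamma'/(1+s)$. Since $m(p,\gamma')\le s$, it contradicts Lemma A.1. ∎

## B Proofs

***Proof of Theorem 3.2.*** We argue by induction on $k$, assuming $\|z^k-z^*\|\le D$.

*The residual stays small.* We claim that on every entry to step 2,
$$\|r_\gamma(u)\|\le\eta\|u-z^k\|.\tag{B.1}$$
Each repetition in step 1 at least halves the residual. After $j$ repetitions,
$$2^j\|r_\gamma(u)\|\le\|r_\gamma(z^k)\|\le\|r_\gamma(u)\|+\tfrac32\|u-z^k\|.$$
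This gives (B.1) once $2^j\ge3/\eta$.

Now assume (B.1). The identity $r_{(1+\eta)\gamma}(u)=(1+\eta)r_\gamma(u)-\eta(u-z^k)$ shows that the next call has $R\le3\eta\|u-z^k\|$. Its output $v$ satisfies $\|v-u\|\le0.24\|u-z^k\|$, so
$$R\le4\eta\|v-z^k\|.$$
Success therefore restores (B.1). With either outcome, and with $\gamma$ now denoting the increased value,
$$\|r_\gamma(v)\|\le0.08\,\delta\|v-z^k\|.\tag{B.2}$$

*The exploration stays bounded.* Lemma A.3 and (B.2) give
$$\tfrac\delta2\|v-z^*\|\le D+0.08\,\delta\,(\|v-z^*\|+D).$$
Hence $\|v-z^*\|\le2.6D/\delta$, $\|v-z^k\|\le3.6D/\delta$ and $R\le D$. Since $\gamma Fv=r_\gamma(v)-(v-z^k)$, we also obtain
$$\gamma\|Fv\|\le4D/\delta,\qquad\|r_\gamma(v)\|\le\tfrac\delta{10}\gamma\|Fv\|.\tag{B.3}$$
A call that does not end the algorithm has $\|Fv\|>\varepsilon$, and thus $\gamma L<4\Lambda$. Every exploration is therefore finite, and every call has $\gamma L\le5\Lambda$.

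*Failure gives separation.* Suppose that the corrector reports failure and $\|Fv\|>\varepsilon$. Define
$$G(z)=\langle Fz,z-z^*\rangle+(1-\delta/3)\gamma\|Fz\|^2.$$
The point $p$ of Definition 3.1 has $G(p)\ge0$. Since $Lh\le\varepsilon$, it also satisfies $\|Fp\|\le2\|Fv\|\le2L\|v-z^*\|$. Therefore
$$\begin{aligned}G(p)-G(v)&\le Lh\|v-z^*\|+h\|Fp\|+\gamma Lh(\|Fp\|+\|Fv\|)\\&\le3Lh\big(\|v-z^*\|+\gamma\|Fv\|\big)\\&\le\frac{21LhD}\delta=\frac{\delta\varepsilon^2}{60L}\le\frac\delta{30}\gamma\|Fv\|^2.\end{aligned}$$
Together with (B.3), this yields
$$\begin{aligned}\langle Fv,z^k-z^*\rangle&=G(v)+\tfrac\delta3\gamma\|Fv\|^2-\langle Fv,r_\gamma(v)\rangle\\&\ge\big(\tfrac13-\tfrac1{30}-\tfrac1{10}\big)\delta\gamma\|Fv\|^2=\tfrac\delta5\gamma\|Fv\|^2.\end{aligned}$$
By (2.1), step 4 decreases $\|z^k-z^*\|^2$ by at least $(\delta\gamma_k\varepsilon/5)^2$. This closes the induction.

*Counting.* Summing over completed iterations gives $\sum_k(\gamma_kL)^2\le25\Lambda^2$. As $\gamma_kL\ge1/2$, at most $100\Lambda^2$ iterations are completed. The last call of the final exploration also has $(\gamma L)^2\le25\Lambda^2$.

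Within one exploration, the values $\gamma^2$ grow geometrically and sum to at most $1/\eta$ times the last one. This proves (3.1). Each call contributes at least $1/4$ to that sum, and step 1 costs $O(1/\delta)$ evaluations. The remaining claims follow. ∎

**A property shared by the correctors.** We show below that every accepted step satisfies
$$\|r_\gamma(u^+)\|+\tfrac\delta4\|u^+-u\|\le\|r_\gamma(u)\|.\tag{B.4}$$
By summation, all accepted points have residual at most $R$ and lie within $4R/\delta$ of the input. It then remains to justify the failure reports and to count evaluations. Note that $M\le3\gamma L$.

***Proof of Theorem 4.1.*** Let $\tau=\delta/(2M^2)$. If $Q(u,u^+)\ge\delta/2$, then
$$\|r_\gamma(u^+)\|^2\le(1-\tau\delta+\tau^2M^2)\|r\|^2=(1-\tau\delta/2)\|r\|^2.$$
Thus $\|r_\gamma(u^+)\|\le(1-\tau\delta/4)\|r\|$, which is (B.4). A call makes $O(M^2/\delta^2)$ accepted steps.

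Suppose that a step is rejected. Every point of $[u,u^+]$ is within $\tau R$ of $u$. It therefore has residual at most $2R$ and lies within $8R/\delta$ of the input.

The value of $Q$ on a segment is the average of its values on the two halves, so every retained segment has $Q<\delta/2$. If the bisection were continued forever, the segments would shrink to a point $p$ within $h$ of the output, with $\ell(p)\ge(1-\delta/2)/\gamma$. Assumption 2 gives
$$\rho(p)\ge-\frac{1-\delta}{1-\delta/2}\,\gamma\ge-(1-\delta/3)\gamma.$$
So Corrector I meets Definition 3.1.

By (3.1), the steps cost $O(\Lambda^2/\delta^3)$ in total. Bisection occurs at most once per iteration and costs $O(\log(D/h))=O(1+\log\Lambda)$. ∎

***Proof of Theorem 4.2.*** Let $B=I+\gamma JF(u)$. Since $JF=S\nabla^2f$, we have $JF^\top=S\,JF\,S$. Taylor's theorem gives
$$\|g-B^\top r\|\le\tfrac12\gamma Ht\|r\|^2\le\tfrac\delta{20}\|r\|.$$
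If failure is reported, then $\|B^\top r\|\le\frac\delta2\|r\|$, so $m(u,\gamma)\le\delta/2$. Lemma A.1 justifies the report with $p=u$.

Otherwise the unit vector $e=g/\|g\|$ satisfies $\langle r,Be\rangle\ge\frac25\delta\|r\|$. Using $\sqrt{a^2+b}\le a+b/(2a)$, we get
$$\begin{aligned}\|r_\gamma(u^+)\|&\le\|r-\tau Be\|+\tfrac12\gamma H\tau^2\\&\le\|r\|-\tfrac25\delta\tau+\frac{\tau^2(M^2+\gamma H\|r\|)}{2\|r\|}=\|r\|-\tfrac\delta4\tau.\end{aligned}$$
This is (B.4). Since $\|r\|\le R\le D$, a call makes $O((M^2+\gamma HD)/\delta^2)$ steps, each with two evaluations. Finally, $\gamma HD\le2(\gamma L)^2HD/L$, and (3.1) completes the proof. ∎

***Proof of Theorem 4.3.*** We first show by induction on $j$ that, if all tests pass, $b=P_j(a,y)$ satisfies
$$\|A_jb-y\|\le\tfrac14\|A_ja-y\|.\tag{B.5}$$
For $j=0$, we have $A_0b-y=Fb-Fa$ and $\|b-a\|=\|A_0a-y\|/\mu_0$. So (B.5) follows from $\mu_0\ge4L$.

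For the inductive step, put $\Delta=\mu_j-\mu_{j+1}=\delta\mu_j/10$ and $E=\|A_{j+1}a-y\|$. The call $b=P_j(a,y+\Delta a)$ starts with residual norm $E$. By (B.5), $\|A_jb-A_ja\|\le\frac54E$. Test (4.1) then gives $\Delta\|b-a\|\le E/4$. Hence
$$\|A_{j+1}b-y\|\le\|A_jb-y-\Delta a\|+\Delta\|b-a\|\le E/2.$$
Two such calls prove (B.5) for $j+1$.

*Accepted steps.* Since $\gamma A_n=T_\gamma$, (B.5) and (4.1) give
$$\|r_\gamma(u^+)\|\le\|r\|-\tfrac34\tau,\qquad\|u^+-u\|\le\frac{5\tau}{2\delta}.$$
These imply (B.4).

*Failure.* The choice of $n$ gives $n-1<10\ln(4\gamma L)/\delta$, so $2^n\le2(4\gamma L)^{7/\delta}$. Up to the first failed test, every recursive call starts with residual norm at most $\tau/\gamma$. Each of the at most $2^n$ calls to $P_0$ thus moves the point by at most $\tau/(\gamma\mu_0)\le\tau$.

The pair $a,b$ that violates (4.1) therefore satisfies $\|a-b\|\le2^n\tau$ and $\|b-u\|\le2^n\tau$. It meets the hypothesis of Lemma A.2 with parameter $1/\mu_j\le\gamma$. We obtain $\gamma'\le\gamma$ and $p$ with $m(p,\gamma')\le\delta/2$ and
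$$\|p-u\|\le2^n\tau\big(1+2(2\gamma L)^{3/\delta}\big)\le6(4\gamma L)^{10/\delta}\tau\le h.$$
Lemma A.1 justifies the report.

*Cost.* A step with $\tau=\|r\|$ is the last of its call. Hence a call makes $O((4\gamma L)^{10/\delta}D/h)$ steps, each with $O(2^n)$ evaluations. By Theorem 3.2, the total is
$$O\big(\delta^{-1}\Lambda^4(20\Lambda)^{17/\delta}\big)=O\big((20\Lambda)^{21/\delta}\big).\qquad∎$$

***Proof of Theorem 5.1.*** Translate so that $z^0=0$. Put $\theta=\arcsin\delta$, $\beta=2\theta/\pi$ and $q=N/(N+1)$.

*The symbol.* For $|w|\ge1$, let
$$\psi(w)=-w(1-1/w)^\beta=-w+\sum_{i\ge1}c_iw^{1-i}.$$
The binomial series gives $c_i\ge0$ and $\sum_ic_i=1$. For $0<t<2\pi$, the argument of $-\psi(e^{it})$ is $t+\beta(\pi-t)/2$, which lies in $[\theta,2\pi-\theta]$. Consequently,
$$|a+\psi(w)|\ge\delta a\qquad\text{for }a\ge0,\ |w|=1.\tag{B.6}$$
Choose $K\ge1$ with $\sum_{i>K}c_i\le\frac\delta2(N+1)^{-\beta}$, and let $\psi_K$ be the series truncated at $i=K$. Set $\mu=-\psi_K(1/q)$. Then
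$$(N+1)^{-\beta}\le-\psi(1/q)\le\mu\le1/q\le2.$$

*The matrix.* Let $n=NK+2N+1$. Let $Z$ be the cyclic shift $e_j\mapsto e_{j+1}$ on $\mathbb R^n$, with indices taken modulo $n$. The real matrix $A=\psi_K(Z)+\mu I$ is normal, and $\|A\|\le4$. By (B.6), each eigenvalue $\lambda$ satisfies
$$|a+\lambda|\ge\delta(a+\mu)-\delta\mu/2\qquad\text{for }a\ge0.$$
Hence $\sigma_{\min}(A)\ge\delta\mu/2$, and $\sigma_{\min}(I+\gamma A)\ge\delta$ for all $\gamma>0$.

Let $\xi$ be the vector of norm $D$ proportional to $(q^j)_{j=0}^{n-1}$. The choice of $\mu$ gives $(A\xi)_j=0$ for $1\le j\le n-K$. Put $I_k=\{-kK,\dots,k-1\}$, so that $I_0=\emptyset$. If $v$ is supported on $I_{k-1}$, then $A(v-\xi)$ is supported on $I_k$.

*The operator.* Let $d=n+N+1$. For $U\in\mathbb R^{d\times n}$ with orthonormal columns, define
$$Fz=\tfrac L4UA(U^\top z-\xi),\qquad z^*=U\xi.$$
The Jacobian is orthogonally similar to $\frac L4A\oplus0$, so Assumptions 1 and 3 hold.

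We choose $U$ adaptively. At the $k$th query $z_k$, choose the columns indexed by $I_k\setminus I_{k-1}$ orthogonal to $z_1,\dots,z_k$ and to the earlier columns. After the output $z$, choose the remaining columns orthogonal to $z$, to all queries and to the earlier columns.

Then $U^\top z_k$ is supported on $I_{k-1}$, so the answer $Fz_k$ depends only on columns already chosen. Likewise, $U^\top z$ is supported on $I_N$, which is disjoint from $\{N,\dots,2N\}$. Therefore
$$\|U^\top z-\xi\|^2\ge D^2q^{2N}(1-q^{2N+2})\ge D^2e^{-2}(1-e^{-2})\ge D^2/9.$$
It follows that $\|Fz\|\ge\frac L4\cdot\frac{\delta\mu}2\cdot\frac D3$, which gives the claim. ∎

## C Properties of Example 2

***Proof of Theorem 6.1.*** The operator has the zero $z^*=(x^*,y^*)\approx(0.0780267,\,0.411934)$. Define the secant slopes
$$\begin{aligned}a(t)&=\frac{\phi'(t)-\phi'(x^*)}{t-x^*}\approx t^4+0.07803t^3-1.99391t^2-0.15558t+0.48786,\\ b(t)&=\frac{\phi'(t)-\phi'(y^*)}{t-y^*}\approx t^4+0.41193t^3-1.83031t^2-0.75397t+0.18942.\end{aligned}$$
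Write $w=z-z^*$, $a=a(x)$ and $b=b(y)$. Then
$$Fz=(F_1,F_2)=(aw_1+w_2,\ bw_2-w_1),\qquad\langle Fz,w\rangle=aw_1^2+bw_2^2.$$
Also $\phi''(t)=5(t^2-0.6)^2-1.3$. It lies in $[-1.3,0.57]$ for $|t|\le1.1$ and is positive for $|t|\ge1.1$.

We use the following bounds on polynomials in one variable. Each is checked at the critical points and endpoints.

| Range of $t$ | Bound | Extreme values (rounded) |
|---|---|---|
| all | $a(t)(t-x^*)^2\ge-0.56$; $\ b(t)(t-y^*)^2\ge-0.65$ | $-0.552$; $-0.645$ |
| $\lvert t\rvert\ge1.41$ | $a(t)(t-x^*)^2>0.65$; $\ b(t)(t-y^*)^2>0.56$ | $0.844$; $0.592$ |
| $\lvert t\rvert\le1.41$ | $-0.59\le a\le0.5$ | $-0.584,\ 0.491$ |
| $\lvert t\rvert\le1.41$ | $-1.02\le b\le0.6$ | $-1.016,\ 0.595$ |
| $\lvert t\rvert\le1.1$ | $b\le0.27$ | $0.265$ |
| $\lvert t\rvert\ge1.1$ | $b\ge-0.85$ | $-0.842$ |
| $t\le y^*$ | $b\ge-0.38$ | $-0.374$ |
| $\phi''(t)<0$ | $a-\phi''\le1.1$; $\ a\phi''\le0.64$ | $1.073$; $0.631$ |
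| $y^*\le t\le1.1$ | $-0.6\le b(t)(t-y^*)\le0$ | $-0.592,\ 0$ |
| $y^*\le t\le1.1$ | $0\le(b(t)+1.3)(t-y^*)\le0.32$ | $0,\ 0.315$ |

By the first two rows, the set $\mathcal N=\{z:\langle Fz,w\rangle\le0\}$ lies in $[-1.41,1.41]^2$. On $\mathcal N$ we have $1+ab\ge0.49$ and
$$\langle Fz,w\rangle=\frac{bF_1^2+aF_2^2}{1+ab}.$$
Hence $\rho(z)>-3$ everywhere.

Let $z\in\mathcal N$, and let $-\mu<0$ be an eigenvalue of $JF(z)$. We claim that
$$\Psi:=\|Fz\|^2+\mu\langle Fz,w\rangle>0.\tag{C.1}$$
The eigenvalue equation is $(\mu+\phi''(x))(\mu+\phi''(y))=-1$. One factor is negative, so $\mu<1.3$. The factors differ by at least $2$, so $\max\{|x|,|y|\}>1.1$. In particular, $w\ne0$.

With $a$ and $b$ held fixed, $\Psi$ is the quadratic form
$$(1+a^2+\mu a)w_1^2+2(a-b)w_1w_2+(1+b^2+\mu b)w_2^2.$$
Its diagonal coefficients are positive because $\mu<2$. Its determinant is $E_1E_2$, where
$$E_1=1+a(b+\mu),\qquad E_2=1+b(a+\mu).$$
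Since $1+ab>0$, we have $E_1>0$ when $a\ge0$, and $E_2>0$ when $b\ge0$. Below we therefore bound $E_1$ only for $a<0$ and $E_2$ only for $b<0$.

*Case 1: $|y|>1.1$.* Here $\mu<-\phi''(x)$. The table gives
$$E_1\ge1-0.59\cdot0.6-0.64>0,\qquad E_2\ge1-0.85\cdot1.1>0.$$

*Case 2: $-1.1\le y\le y^*$.* The table gives
$$E_1\ge1-0.59\cdot1.57>0,\qquad E_2\ge1-0.38\cdot1.8>0.$$

In both cases the form is positive definite.

*Case 3: $y^*<y\le1.1$.* Here $|x|>1.1$. Using $\langle Fz,w\rangle\le0$ and completing the square in $F_1$,
$$\Psi\ge\|Fz\|^2+1.3\langle Fz,w\rangle\ge(w_1-bw_2)\big(w_1-(b+1.3)w_2\big)-0.4225\,w_1^2.$$
If $x>1.1$, then $w_1>1.02$, and the product is at least $w_1(w_1-0.32)>0.68w_1^2$. If $x<-1.1$, then $|w_1|>1.17$, and the product is at least $|w_1|(|w_1|-0.6)>0.48w_1^2$. This proves (C.1).

Now consider the compact set
$$\mathcal K=\{(z,\gamma)\in\mathbb R^2\times[0,3]:\ \langle Fz,w\rangle+\gamma\|Fz\|^2\le0\}.$$
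It contains every pair with $0<\gamma\le-\rho(z)$. By (C.1) with $\mu=1/\gamma$, the matrix $I+\gamma JF(z)$ is nonsingular on $\mathcal K$. Its smallest singular value therefore has a positive minimum $\delta$ on $\mathcal K$. This is Assumption 3.

It remains to handle the lack of global Lipschitz continuity. For $B\ge2$, replace $\phi$ outside $[-B,B]$ by its quadratic Taylor polynomials at $\pm B$. The modified operator and its Jacobian are Lipschitz. The second row of the table still holds, so $\mathcal N$, $\mathcal K$ and $\delta$ are unchanged. Theorem 4.2 applies to the modified problem.

By the proof of Theorem 3.2, (B.4) and $t\le1$, all queries lie within $O(D/\delta)$ of $z^*$. This radius does not depend on $B$. For $B$ large enough, the runs on the modified and original problems therefore coincide. ∎
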